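# Approximate Ambiguity Decomposition Forces Hilbert Space Geometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** For squared error, the benefit of fusing experts equals the diversity of their outputs, which can be computed without labels. The losses with an exact decomposition of this kind are known to be very special. It is natural to hope that many more qualify if diversity only has to predict the benefit approximately. We show that this hope fails for squared geodesic distance on an arbitrary output space. Suppose that the gain of the centroid over the average expert always lies between $m>0$ and $M$ times the diversity. Then an explicit feature map embeds the whole space into a Hilbert space with distortion at most $\sqrt{M/m}\,4^{M-m}$. The theorem allows arbitrary constants, and assumes no smoothness, compactness, finite dimension or curvature bound. Its dependence on $M-m$ has the optimal order as $M-m\to0$. For general losses whose unbounded targets distinguish all predictions, we show that a bounded error forces the combiner to be a mean in suitable coordinates. For the centroid, under mild continuity, it forces the error to vanish.

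## I. Introduction

The fusion of several experts is routine in pattern recognition, and the outputs being fused are often not real numbers. Examples include the following.

- *Speech recognition*: word strings from several recognizers are aligned and merged [1].
- *Computer vision*: estimates of an orientation are averaged on the rotation group [2].
- *Probabilistic prediction*: output distributions are fused by their Wasserstein barycenter [3].

In each case one would like to read the benefit of fusion from the disagreement among the experts. Let $\mathcal Y$ be the output space, and let $l(Y,f)\ge0$ be the loss of a prediction $f$ on a target $Y$. At a given input, an *ensemble* is a finite list of outputs $f_1,\dots,f_K\in\mathcal Y$ with convex weights $w_k$. A *centroid* is a minimizer $f\in\mathcal Y$ of $z\mapsto\sum_k w_k\,l(z,f_k)$. The *gain* and the *diversity* are
$$
G(Y)=\sum_{k=1}^K w_k\,l(Y,f_k)-l(Y,f),\qquad A=\sum_{k=1}^K w_k\,l(f,f_k).
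$$
The ambiguity decomposition (AD) of Krogh and Vedelsby [4] says that $G(Y)=A$ for squared error.

Audhkhasi, Sethy, Ramabhadran and Narayanan [5] proposed giving up exactness to cover more losses. Their generalized decomposition treats scalar outputs. Its remainder is governed by the *curvature spread*, the difference between the largest and smallest second derivatives of the loss. They aimed at a diversity computable from unlabeled data, although their bound involves the target through both a multiplier and the remainder.

Later work clarified the exact case. Wood et al. [6] obtained exact decompositions for Bregman divergences, identified the centroid as the appropriate combiner, and ruled out a label-independent gain for the 0/1 loss. Margin losses are treated in [7]. Heskes [8] considered continuous nonnegative losses on subsets of $\mathbb R^n$ that vanish exactly on the diagonal. He showed that only Bregman divergences, up to a change of variables, have a clean bias-variance decomposition. The only symmetric one is squared Euclidean distance.

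These results leave open how much is gained by allowing approximation. We use a tolerant definition. For $0<m\le1\le M<\infty$, a loss satisfies $\mathrm{AD}(m,M)$ if every ensemble has a centroid for which
$$
mA\;\le\;G(Y)\;\le\;MA\qquad\text{for all }Y\in\mathcal Y. \tag{1}
$$
Taking expectations shows that unlabeled data then determine the reduction in risk within a factor $M/m$, under every data distribution. Following [5], we call $M-m$ the curvature spread.

This paper proves a converse to the ambiguity decomposition. If $l=d^2$ for a geodesic metric $d$ and (1) holds, then there is a map $\Phi$ into a Hilbert space with
$$
m\,16^{1-M}\,l(x,y)\;\le\;\|\Phi(x)-\Phi(y)\|^2\;\le\;M\,16^{1-m}\,l(x,y)\qquad\text{for all }x,y\in\mathcal Y. \tag{2}
$$
Thus the loss is squared error in a feature space, up to constant factors.

The case $m=M=1$ follows from Schoenberg's criterion [9], by an argument that needs exact cancellation. Neither inequality in (1) suffices alone. The lower one holds with $m=1$ in complete spaces of nonpositive curvature [10], and the upper one holds with $M=1$ in Wasserstein space (Section IV-B). Both classes contain spaces with no bi-Lipschitz embedding into Hilbert space [11], [12].

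For two experts, the inequalities (1) are Ohta's metric versions of uniform convexity and uniform smoothness [13], [14]. In a Banach space these together give an isomorphism with Hilbert space, by Kwapień's theorem [15]. Our result is a nonlinear analogue of that fact. The closest nonlinear results that we know assume a curvature comparison. Han and Yin [16] obtain local charts in finite dimension under Busemann concavity. Le Gouic et al. [17] compare distances with their images in the tangent cone at a centroid under a lower curvature bound. Here the inner product and the global embedding both come from (1).

Section II proves (2). Section III treats general losses with unbounded targets. Section IV applies the results to common output spaces and examines their sharpness, and Section V concludes.

## II. Converse Ambiguity Decomposition Theorem

Throughout this section $(\mathcal Y,d)$ is a geodesic metric space. This means that any $p,x$ are joined by a curve $\gamma:[0,1]\to\mathcal Y$ with $d(\gamma(s),\gamma(t))=|s-t|\,d(p,x)$. We assume that $l=d^2$ satisfies $\mathrm{AD}(m,M)$.

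**The letter $H$ denotes a number in $[m,M]$ that may change at each occurrence.** The letter $C$ denotes a constant depending only on $m$, $M$ and the diameter of the set of points under discussion.

**Lemma 1 (Taylor's Theorem Along Geodesics).** *Centroids and geodesics are unique. The point $[p,x]_t$ at fraction $t$ of the geodesic from $p$ to $x$ is continuous in $(p,x,t)$. For every $y$, the function $t\mapsto l(y,[p,x]_t)$ has a Lipschitz derivative, and its second derivative is $2H\,l(p,x)$ almost everywhere.*

*Proof.* For $0<t<1$, the triangle and Cauchy–Schwarz inequalities give
$$
E_t(p,z,x):=\frac{l(p,z)}{t}+\frac{l(z,x)}{1-t}-l(p,x)\;\ge\;0. \tag{3}
$$
Equality holds exactly when $d(p,z)=t\,d(p,x)$ and $d(z,x)=(1-t)\,d(p,x)$. Hence the point at fraction $t$ of any geodesic is a centroid of $p,x$ with weights $1-t,t$. The diversity of this pair is $t(1-t)\,l(p,x)$.

Let $f$ minimize $F=\sum_k w_k\,l(\cdot,f_k)$. Apply (1) to the equally weighted pair $f,z$ with each target $Y=f_k$, and average over $k$. For the centroid $c$ supplied by (1), this gives
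$$
F(f)\le F(c)\le\tfrac12F(f)+\tfrac12F(z)-\tfrac m4\,l(f,z).
$$
Therefore
$$
F(z)\ge F(f)+\tfrac m2\,l(f,z). \tag{4}
$$
This proves uniqueness. It also proves continuity, because the objective of a pair depends continuously on $(p,x,t)$, uniformly on bounded sets.

Finally, apply (1) to pairs of points on the geodesic. It shows that $l(y,[p,x]_t)-mt^2\,l(p,x)$ is convex in $t$, and that $l(y,[p,x]_t)-Mt^2\,l(p,x)$ is concave. ∎

We can now define
$$
\langle x,y\rangle_p=-\frac12\,\frac{d}{dt}\Big|_{t=0}\,l(y,[p,x]_t).
$$
This measures how fast the loss on target $y$ falls when expert $p$ is fused with a small amount of expert $x$. Directly from the definition,
$$
\langle x,x\rangle_p=l(p,x),\qquad|\langle x,y\rangle_p|\le d(p,x)\,d(p,y),\qquad\langle[p,x]_t,y\rangle_p=t\langle x,y\rangle_p.
$$
Lemma 1 gives
$$
l(y,x)=l(y,p)-2\langle x,y\rangle_p+H\,l(p,x). \tag{5}
$$
Replacing $x$ by $[p,x]_t$ in (5) shows that the defining difference quotients converge uniformly on bounded sets. Hence $\langle x,y\rangle_p$ is continuous in $(p,x,y)$.

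The two arguments play different roles in the definition. The next lemma uses larger ensembles to show that they can be exchanged.

**Lemma 2 (The Fusion Kernel).** *If $f$ is the centroid of an ensemble, then*
$$
\sum_k w_k\langle f_k,y\rangle_f=0\qquad\text{for all }y. \tag{6}
$$
*For every $p$, the kernel $\langle\cdot,\cdot\rangle_p$ is symmetric and positive semidefinite.*

*Proof.* Move each expert to $f_k^t=[f,f_k]_t$. By (3),
$$
l(z,f_k^t)/t\ge l(z,f_k)-(1-t)\,l(f,f_k),
$$
with equality at $z=f$. Thus $f$ is also the centroid of the moved ensemble, whose diversity is $t^2A$. By (1), $\sum_k w_k[l(y,f_k^t)-l(y,f)]=O(t^2)$. Dividing by $t$ and letting $t\to0$ proves (6).

Fix $x_1,\dots,x_n$. For $a\in[0,\infty)^n$ and $\varepsilon>0$, let $c$ minimize
$$
\Psi_a(z)=l(p,z)+\varepsilon\sum_i a_i\,l(x_i,z).
$$
The inequality $\Psi_a(c)\le\Psi_a(p)$ gives $l(p,c)\le2\varepsilon\sum_i a_i\,d(x_i,p)\,d(p,c)$. So $d(p,c)=O(\varepsilon)$ for fixed $a$. Using (5) and (6) at the point $c$, we obtain
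$$
g_j^\varepsilon(a):=\frac{l(x_j,p)-l(x_j,c)}{2\varepsilon}
=\sum_i a_i\langle x_i,x_j\rangle_c+O(\varepsilon)
\;\longrightarrow\;\sum_i a_i\langle x_i,x_j\rangle_p=:g_j(a).
$$

The vector $g^\varepsilon(a)$ is a subgradient of the convex function $a\mapsto\max_z[\Psi_a(p)-\Psi_a(z)]/(2\varepsilon^2)$. Summing subgradient inequalities and letting $\varepsilon\to0$ gives
$$
\sum_{r=0}^{N-1}g(a^r)\cdot(a^{r+1}-a^r)\le0
$$
for every cycle $a^0,\dots,a^N=a^0$ in the orthant.

Apply this to fine subdivisions of the boundary of a coordinate rectangle, in both orientations. The linear field $g$ then has zero circulation, so its matrix is symmetric. Cycles of length two give $g(a-a')\cdot(a-a')\ge0$, and the differences $a-a'$ fill $\mathbb R^n$. ∎

This symmetry is the *commutativity* of Ohta and Pálfia [18]. As in their study of gradient flows, it turns a Taylor estimate into an evolution estimate. For $\gamma(t)=[p,y]_t$, $t<1$ and any $z$, symmetry and (5) give
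$$
(1-t)\frac{d}{dt}\,l(z,\gamma(t))=-2\langle y,z\rangle_{\gamma(t)}
=l(y,z)-l(y,\gamma(t))-H\,l(z,\gamma(t)). \tag{7}
$$

**Lemma 3 (Four Estimates).**

*(a) For $0\le t<1$,*
$$
(1-t)^M d(z,z')\le d([z,y]_t,[z',y]_t)\le(1-t)^m d(z,z').
$$

*(b) For $0<t<1$,*
$$
E_t(p,z,y)=\frac{H\,l(z,[p,y]_t)}{t(1-t)}.
$$

*(c) On bounded sets, $|\langle x,y\rangle_p-\langle x,y\rangle_q|\le C\,d(p,q)$.*

*(d) Let $\gamma$ be a unit-speed geodesic whose domain contains $[0,R]$. Let $d(z,\gamma(0))\le h\le R/2$ and $\theta=R-d(z,\gamma(R))$. For $|t|\le h$ in the domain,*
$$
l(z,\gamma(t))=l(z,\gamma(0))-2\theta t+t^2+O(h^3/R),
$$
*where the implied constant depends only on $M$.*

*Proof.* (a) The function $(s,t)\mapsto l([z,y]_s,[z',y]_t)$ has continuous partial derivatives, given by (7). Its restriction $D(t)$ to the diagonal therefore satisfies $(1-t)D'=-2HD$. Integrate this.

(b) Put $c=[p,y]_t$, and expand $l(p,z)$ and $l(y,z)$ about $c$ by (5). The constant terms of $E_t$ cancel. The linear terms cancel too, because (6) and symmetry give $(1-t)\langle z,p\rangle_c+t\langle z,y\rangle_c=0$.

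(c) We may assume $0<a:=d(p,q)\le1/2$. For $s,t\in[0,a]$, the function $D(s,t)=l([q,x]_s,[p,y]_t)$ is $O(a^2)$. By (7) and (5),
$$
\partial_sD(s,a)-\partial_sD(s,0)=\frac{l(x,[p,y]_a)-l(x,p)}{1-s}+O(a^2)=-2a\langle x,y\rangle_p+O(a^2).
$$
Hence
$$
D(a,a)-D(a,0)-D(0,a)+D(0,0)=-2a^2\langle x,y\rangle_p+O(a^3).
$$
Differentiating in $t$ instead shows that the same quantity is $-2a^2\langle x,y\rangle_q+O(a^3)$.

(d) In arclength, (7) reads
$$
(R-t)\frac{d}{dt}\,l(z,\gamma(t))=2(R-t)(t-\theta)+(t-\theta)^2-H\,l(z,\gamma(t)).
$$
Since $|\theta|\le h$, the last two terms are $O(h^2)$. Divide by $R-t\ge R/2$ and integrate. ∎

Now fix $o,x,y\in\mathcal Y$ with $L=d(o,x)>0$, and put
$$
\beta(s)=[o,x]_s,\qquad r(s)=d(y,\beta(s)),\qquad\varphi=r^2/2.
$$
Lemma 1 gives $\varphi''=HL^2$. This is too weak when $x$ and $y$ are close. We need to know that the uncertain factor $H$ multiplies only the part $L^2-r'^2$ of the squared speed that is transversal to the direction of $y$.

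On a smooth Riemannian manifold this follows because the Hessian is a quadratic form with a radial eigenvector. Here there is no Hessian. We instead contract $\beta$ towards $y$ and show that it remains straight to first order. Set
$$
\Sigma(s,t)=[\beta(s),y]_t,\qquad0\le t\le\tfrac12.
$$

We use Kirchheim's theorem [19]: if $c$ is a Lipschitz curve in a metric space, then for almost every $s$ there is a speed $v$ such that
$$
d(c(s+\delta),c(s+\delta'))=v\,|\delta-\delta'|+o(|\delta|+|\delta'|). \tag{8}
$$
Call $s\in(0,1)$ *regular* if (8) holds at $s$ for $c=\Sigma(\cdot,t)$ and every rational $t\in[0,1/2]$. Almost every $s$ is regular. By Lemma 3(a), changing $t$ to $t'$ multiplies all distances on the curve by $1+O(|t-t'|)$. So at a regular $s$, (8) holds for every real $t\in[0,1/2]$, with a speed $v(s,t)\in[2^{-M}L,L]$.

**Lemma 4 (Contracted Geodesics Stay Straight).** *For every $t\in[0,1/2]$ and almost every $s$,*
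$$
0\le(1-s)^2\left[v(s,t)^2+\partial_s\frac{l(x,\Sigma(s,t))}{1-s}\right]\le C\,t^{3/2}. \tag{9}
$$

*Proof.* Fix a regular $s$. Write $c_t(\rho)=\Sigma(s+(1-s)\rho,\,t)$ and $p_t=c_t(0)=[p_0,y]_t$. The speed of $c_t$ at $0$ is $u_t=(1-s)v(s,t)>0$.

For $0\le t\le t'\le1/2$, let $T_{t,t'}z=[z,y]_{(t'-t)/(1-t)}$. These maps satisfy
$$
T_{t',t''}T_{t,t'}=T_{t,t''},\qquad T_{t,t'}\,c_t=c_{t'}.
$$
By Lemma 3(a), they multiply distances by factors between $\max\{2^{-M},\,1-C(t'-t)\}$ and $1$.

Let $\sigma$ run through a fixed sequence in $(0,1/2)$ tending to $0$. We write $\lim$ for the limit along a fixed free ultrafilter. Every bounded quantity then has a limit, which equals the ordinary limit when that exists. Define
$$
J_t(z)=\frac{E_\sigma(p_t,z,x)}{\sigma}=\frac{H\,l(z,[p_t,x]_\sigma)}{\sigma^2(1-\sigma)},\qquad e(t)=\lim J_t(c_t(\sigma)), \tag{10}
$$
where the second equality is Lemma 3(b).

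Expanding $E_\sigma$ shows that $e(t)$ is the middle expression of (9) whenever the derivative there exists. Also $e\ge0$, and $e(0)=0$ because $c_0(\sigma)=[p_0,x]_\sigma$. It remains to prove $e(t)\le Ct^{3/2}$.

Fix $0\le t_0<t_1\le1/2$. Abbreviate $\varepsilon=t_1-t_0$, $T=T_{t_0,t_1}$, $p=p_{t_0}$ and $z=c_{t_0}(\sigma)$. For a point $a$, put
$$
S(a)=l(Tp,Ta)-l(p,a),\qquad W(a)=l(Ta,x)-l(a,x),
$$
$$
\Delta(a)=J_{t_1}(Ta)-J_{t_0}(a)=\frac{S(a)}{\sigma^2}+\frac{W(a)-W(p)}{\sigma(1-\sigma)}+\frac{W(p)}{1-\sigma}.
$$
Then $e(t_1)-e(t_0)=\lim\Delta(z)$.

*Step 1: $e$ is Lipschitz.* By (7),
$$
W(a)=-2\int_0^{\varepsilon/(1-t_0)}\langle y,x\rangle_{[a,y]_\tau}\,\frac{d\tau}{1-\tau}.
$$
Lemma 3(a) and (c) therefore give
$$
|W(a)|\le C\varepsilon,\qquad|W(a)-W(a')|\le C\varepsilon\,d(a,a'). \tag{11}
$$
Also $|S(a)|\le C\varepsilon\,l(p,a)$. Hence $|\Delta(z)|\le C\varepsilon$. So $e$ is Lipschitz and $e(t)\le Ct$.

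*Step 2: nearby directions have nearby increments.* Let $a$ depend on $\sigma$, with $d(a,p)\le C\sigma$, and put $\kappa=\lim d(a,z)/\sigma$. We claim that
$$
|\lim\Delta(z)-\lim\Delta(a)|\le C\varepsilon\kappa. \tag{12}
$$
The terms involving $W$ are covered by (11). To treat $S$, consider
$$
P_0(\rho)=\lim\frac{l(a,c_{t_0}(\rho\sigma))}{\sigma^2},\qquad
P_1(\rho)=\lim\frac{l(Ta,c_{t_1}(\rho\sigma))}{\sigma^2}.
$$

We first show that $P_i$ is a quadratic polynomial with leading coefficient $u_{t_i}^2$. Drop the subscripts and fix a large $n$. Let $\gamma$ be the unit-speed geodesic from $c(-n\sigma)$ to $c(n\sigma)$, with midpoint $\gamma(0)$. For fixed $|\rho|<n$, (8) gives
$$
E_{(n+\rho)/(2n)}\big(c(-n\sigma),c(\rho\sigma),c(n\sigma)\big)=o(\sigma^2).
$$
By Lemma 3(b), $d(c(\rho\sigma),\gamma(u\rho\sigma))=o(\sigma)$. Now apply Lemma 3(d) with $R=(un+o(1))\sigma$ and $h$ a fixed multiple of $\sigma$. On any fixed bounded interval, it shows that $P(\rho)-u^2\rho^2$ is within $O(1/n)$ of an affine function. Letting $n\to\infty$ proves that it is affine.

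The quadratic $N=P_1-P_0$ satisfies
$$
|N(\rho)|\le C\varepsilon P_0(\rho)\le C\varepsilon(\kappa+L|\rho-1|)^2.
$$
Thus $|N(1)|\le C\varepsilon\kappa^2$. Since $N'(1)=[N(1+\delta)-N(1-\delta)]/(2\delta)$ for every $\delta>0$, letting $\delta\downarrow\kappa$ gives $|N'(1)|\le C\varepsilon\kappa$.

Finally, $\lim S(a)/\sigma^2=N(0)$, while $\lim S(z)/\sigma^2=u_{t_1}^2-u_{t_0}^2$ is the leading coefficient of $N$. The second number minus the first is $N'(1)-N(1)$. As $\kappa\le C$, this proves (12).

*Step 3: the direction towards $x$ has an approximate preimage.* Let $b=[p_{t_1},x]_\sigma$ and $g(t)=[p_0,b]_{t/t_1}$. Assume $t_0>0$, and choose $a=g(t_0)$. Contraction towards $p_0$ gives $d(a,p)\le d(b,p_{t_1})\le C\sigma$. We claim that
$$
\chi:=\lim\frac{d(Ta,b)}{\sigma}\quad\text{satisfies}\quad\chi^2=o(\varepsilon)\quad\text{as }t_0\uparrow t_1\text{ with }t_1\text{ fixed}. \tag{13}
$$

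For $0<t\le t_1$, let $\mathcal E(t)=E_t(p_0,g(t),y)/\sigma^2\ge0$. Because $g$ has constant speed, substitution in (3) gives, for $t<t'$,
$$
E_{(t'-t)/(1-t)}\big(g(t),g(t'),y\big)=(1-t)\,\sigma^2\,[\mathcal E(t')-\mathcal E(t)].
$$
So $\mathcal E$ is nondecreasing, and Lemma 3(b) yields
$$
m\,l\big(T_{t,t'}g(t),g(t')\big)\le\sigma^2(t'-t)\,[\mathcal E(t')-\mathcal E(t)]. \tag{14}
$$
Lemma 3(b) also gives $\mathcal E(t_1)\le C/t_1$. Hence $\mathcal E_*=\lim\mathcal E$ is a bounded nondecreasing function, and it does not depend on $t_0$.

Apply (14) on $[t_0,t']$ and on $[t',t_1]$, and use that $T_{t',t_1}$ is $1$-Lipschitz. This gives
$$
\sqrt m\,\chi\le\sqrt{\varepsilon\,[\mathcal E_*(t')-\mathcal E_*(t_0)]}+\sqrt{(t_1-t')\,\mathcal E_*(t_1)}.
$$
Letting $t'\uparrow t_1$, we obtain $m\chi^2\le\varepsilon\,[\mathcal E_*(t_1-)-\mathcal E_*(t_1-\varepsilon)]$, where $\mathcal E_*(t_1-)$ is the left limit. The bracket tends to $0$ with $\varepsilon$, which proves (13).

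*Step 4: conclusion.* For this $a$, (10) gives $\lim\Delta(a)\le\lim J_{t_1}(Ta)\le M\chi^2$. It also gives
$$
\kappa\le2^M\lim\frac{d(Tz,b)+d(b,Ta)}{\sigma}\le2^M\Big(\sqrt{e(t_1)/m}+\chi\Big).
$$
By (12) and (13),
$$
e(t_1)-e(t_1-\varepsilon)\le C\varepsilon\sqrt{e(t_1)}+o(\varepsilon).
$$
Together with Step 1, this shows $e'(t)\le C\sqrt{e(t)}\le C\sqrt t$ almost everywhere. Integration completes the proof. ∎

**Lemma 5 (Curvature Spread Is Transversal).** *Almost everywhere, $\varphi''=r'^2+H\,(L^2-r'^2)$.*

*Proof.* We compute the speed $v$ in two ways. First, let $s$ be regular with $r(s)>0$. We claim that
$$
(1-t)^{2M}(L^2-r'^2)\le v(s,t)^2-(1-t)^2r'^2\le(1-t)^{2m}(L^2-r'^2). \tag{15}
$$
If $r'(s)=0$, this is Lemma 3(a). Otherwise let $\delta\to0$ with the sign for which $r(s+\delta)<r(s)$. Put $z=\beta(s+\delta)$. Let $z'$ be the point of the geodesic from $\beta(s)$ to $y$ with $d(z',y)=r(s+\delta)$.

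The point $[z',y]_t$ lies on the geodesic from $\Sigma(s,t)$ to $y$, at arclength $\theta=(1-t)[r(s)-r(s+\delta)]$. Apply Lemma 3(d) to this geodesic and the point $[z,y]_t$, with $h=L|\delta|$. It gives
$$
l([z,y]_t,[z',y]_t)=\delta^2\big[v(s,t)^2-(1-t)^2r'^2\big]+o(\delta^2).
$$
Comparing with $t=0$ through Lemma 3(a) proves (15). Consequently, uniformly for almost every $s$,
$$
v(s,t)^2=L^2-2t\,[r'^2+H(L^2-r'^2)]+O(t^2). \tag{16}
$$

Second, $\langle y,x\rangle_{\beta(s)}=\langle x,y\rangle_{\beta(s)}=-(1-s)\varphi'(s)$. So (5) gives
$$
l(x,\Sigma(s,t))=(1-s)^2L^2+2t(1-s)\varphi'(s)+O(t^2).
$$
Divide (9) by $(1-s)^2$ and integrate over a fixed interval $[s_0,s_1]\subset(0,1)$. Substituting the last display at the two endpoints, we get
$$
\int_{s_0}^{s_1}v(s,t)^2\,ds=L^2(s_1-s_0)-2t\,[\varphi'(s_1)-\varphi'(s_0)]+o(t).
$$
Compare this with (16) and let $t\to0$. The increment $\varphi'(s_1)-\varphi'(s_0)$ lies between the integrals of $r'^2+m(L^2-r'^2)$ and $r'^2+M(L^2-r'^2)$. Since the interval is arbitrary, the lemma follows. ∎

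We can now prove the main result. The *distortion* of an embedding is the product of its Lipschitz constant and that of its inverse.

**Theorem 1 (Converse Ambiguity Decomposition Theorem).** *Let $(\mathcal Y,d)$ be any geodesic metric space for which $l=d^2$ satisfies $\mathrm{AD}(m,M)$. Fix any $o\in\mathcal Y$. Let $\Phi$ be the feature map of the positive semidefinite kernel $\langle\cdot,\cdot\rangle_o$. Then for all $x,y\in\mathcal Y$,*
$$
m\,16^{1-M}\,l(x,y)\le\|\Phi(x)-\Phi(y)\|^2\le M\,16^{1-m}\,l(x,y).
$$
*In particular, $\mathcal Y$ embeds into Hilbert space with distortion at most $\sqrt{M/m}\,4^{M-m}$.*

*Proof.* The map $\Phi$ exists by Lemma 2. If $x=o$, then $\|\Phi(x)-\Phi(y)\|^2=l(x,y)$ and there is nothing to prove. Otherwise use the notation above, with $\lambda=1-s$. We follow the squared feature distance as the base point moves from $o$ towards $x$:
$$
Q(s)=l(\beta(s),x)+l(\beta(s),y)-2\langle x,y\rangle_{\beta(s)}=\lambda^2L^2+2\varphi+2\lambda\varphi'.
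$$
The function $Q$ is Lipschitz, and $Q(0)=\|\Phi(x)-\Phi(y)\|^2$. Almost everywhere,
$$
Q=\lambda^2(L^2-r'^2)+(r+\lambda r')^2,\qquad
Q'=2\lambda(\varphi''-L^2)=2\lambda(H-1)(L^2-r'^2),
$$
where the last equality is Lemma 5. Since $|r'|\le L$, it follows that
$$
-2(1-m)\,Q/\lambda\le Q'\le2(M-1)\,Q/\lambda.
$$
Integration gives
$$
4^{m-1}Q(0)\le Q(s)\le4^{M-1}Q(0)\qquad(0\le s\le\tfrac12). \tag{17}
$$

Next, $E_s(o,\beta(s),y)=sL^2+2\varphi(s)/\lambda-2\varphi(0)$. This tends to $0$ as $s\to0$, and its derivative is $Q/\lambda^2$. By Lemma 3(b),
$$
\int_0^{1/2}\frac{Q(s)}{(1-s)^2}\,ds=4H\,l\big([o,x]_{1/2},[o,y]_{1/2}\big).
$$
By Lemma 3(a), applied to contraction towards $o$, the right side lies between $m\,4^{1-M}l(x,y)$ and $M\,4^{1-m}l(x,y)$. The weight $(1-s)^{-2}$ has integral $1$ on $[0,1/2]$. So by (17), the left side lies between $4^{m-1}Q(0)$ and $4^{M-1}Q(0)$. Comparing these bounds proves the theorem. ∎

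The geodesic assumption can itself be stated in terms of diversity. It amounts to the pairwise formula that squared error obeys for two experts.

**Corollary 1 (Losses with Pairwise Diversity).** *Let $l\ge0$ be a loss on any set, vanishing exactly on the diagonal and satisfying $\mathrm{AD}(m,M)$. Suppose that every two-expert ensemble has diversity $w_1w_2\,l(f_1,f_2)$. Then (2) holds for some map $\Phi$ into a Hilbert space.*

*Proof.* Exchanging the two experts shows that $l$ is symmetric. The formula for the diversity gives (3) for every $t$. Optimizing over $t$ shows that $d=\sqrt l$ is a metric.

The centroids of $p,x$ with weights $1-t,t$ are then the points attaining equality in (3). There is exactly one such point $c_t$, by the proof of (4). For $s<t$, the point at fraction $s/t$ from $p$ to $c_t$ is also at fraction $s$ from $p$ to $x$, so it equals $c_s$. Hence $d(c_s,c_t)=(t-s)\,d(p,x)$, and Theorem 1 applies. ∎

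## III. General Loss Functions with Unbounded Targets

A stronger rigidity holds when remote targets can tell any two predictions apart. Say that $l$ *separates at infinity* if $Y\mapsto l(Y,f)-l(Y,f')$ is unbounded whenever $f\ne f'$. No symmetry or convexity is assumed in this section. A *combiner* is any rule assigning an output $f$ to each ensemble, and its gain $G$ is defined as before.

**Theorem 2 (Bounded Error Implies Zero Error).** *Let $l:\mathcal Y\times\mathcal Y\to[0,\infty)$ vanish on the diagonal and separate at infinity. Consider a combiner whose gain, for each fixed ensemble, is a bounded function of $Y$.*

*(a) There is a bijection $g$ from $\mathcal Y$ onto a convex subset of a real vector space such that $g(f)=\sum_k w_k\,g(f_k)$ for every ensemble.*

*(b) Suppose also that the combiner always returns a centroid. Suppose that $\mathcal Y$ is a metric space, that $l$ is continuous in its first argument, and that $l(y_n,y)\to0$ implies $y_n\to y$. Then $G(Y)=A$ for every ensemble and every $Y$.*

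*Proof.* (a) Take the space of real functions on $\mathcal Y$ modulo bounded functions, and let $g(f)$ be the class of $l(\cdot,f)$. Separation at infinity makes $g$ injective. Boundedness of the gain is the stated identity, which also shows that the image is convex.

(b) Fix an ensemble with output $f$, and a target $Y$. Put $F=\sum_k w_k\,l(\cdot,f_k)$. For $\tau\ge0$, add $Y$ as an expert with weight $\tau/(1+\tau)$, once to this ensemble and once to the single expert $f$. By (a), the two enlarged ensembles have the same output $y_\tau$. This point attains both minima
$$
U(\tau)=\min_z\,[F(z)+\tau\,l(z,Y)],\qquad U_0(\tau)=\min_z\,[l(z,f)+\tau\,l(z,Y)].
$$
The functions $U$ and $U_0$ are concave and nondecreasing. At every $\tau\ge0$ they share the supergradient $l(y_\tau,Y)$. So they are Lipschitz, with equal derivatives almost everywhere. Hence
$$
F(y_\tau)-l(y_\tau,f)=U(\tau)-U_0(\tau)=U(0)-U_0(0)=A.
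$$
Finally, $\tau\,l(y_\tau,Y)\le U_0(\tau)\le l(Y,f)$, so $y_\tau\to Y$ as $\tau\to\infty$. Continuity gives $G(Y)=A$. ∎

The passage from (a) to (b) is a nonsmooth relative of the theorem of Banerjee, Guo and Wang [20] that only Bregman divergences are always minimized by the mean.

**Corollary 2 (Extendable Geodesics).** *In Theorem 1, suppose that every geodesic segment extends to an infinite distance-minimizing ray. Then $\Phi$ is an isometric embedding.*

*Proof.* Moving $Y$ along a ray through $f$ and $f'$ shows that $d^2$ separates at infinity. Theorem 2 gives $\mathrm{AD}(1,1)$, and Theorem 1 applies with $m=M=1$. ∎

## IV. Consequences for Common Output Spaces

### A. Spheres and Hyperbolic Spaces

Consider a closed ball of radius $\rho<\pi/4$ in a unit sphere of dimension at least two. It is geodesically convex, and each centroid satisfies $\sum_k w_k\log_f f_k=0$ [21]. At distance $r$ from $Y$, the Hessian of $l(Y,\cdot)/2$ has eigenvalues $1$ and $r\cot r$. Taylor expansion about $f$ therefore gives $\mathrm{AD}(2\rho\cot2\rho,\,1)$. In the same way, a hyperbolic ball of any radius $\rho$ satisfies $\mathrm{AD}(1,\,2\rho\coth2\rho)$. In both cases $\Phi$ is the Riemannian logarithm at $o$.

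These examples test the accuracy of Theorem 1. In the spherical ball, take the four endpoints of two perpendicular diameters. They form a quadrilateral with diagonals $2\rho$ and sides $a$, where $\cos a=\cos^2\rho$. In Hilbert space, the squared diagonals of a quadrilateral sum to at most the squared sides. So every embedding has distortion at least
$$
\sqrt2\,\rho/a=1+\rho^2/12+O(\rho^4),
$$
while $M-m=4\rho^2/3+O(\rho^4)$. The rate $1+O(M-m)$ in Theorem 1 is therefore optimal as $M-m\to0$, among all feature maps.

In the hyperbolic ball centered at $o$, the map $\Phi$ preserves radial distances and shrinks small tangential distances at the boundary by the factor $\rho/\sinh\rho$. Thus exponential growth in the curvature spread is unavoidable for this feature map.

### B. Probability Distributions

Let $\mathcal Y$ be a family of distributions on $\mathbb R^n$ with finite second moments, under the $2$-Wasserstein metric. Suppose that it contains a geodesic between any two members and a Wasserstein barycenter [22] of every ensemble.

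The upper bound in (1) then holds with $M=1$, by a standard coupling argument. Let $Z$ have the law of the barycenter $f$. Couple it optimally with $Z_k\sim f_k$ for each $k$, and with $V\sim Y$. Minimality of $f$ forces $Z=\sum_k w_kZ_k$. Hence
$$
\sum_k w_k\,l(Y,f_k)\le\sum_k w_k\,\mathbb E|V-Z_k|^2=l(Y,f)+A.
$$
If barycentric fusion in $\mathcal Y$ always gains at least $mA$, Theorem 1 embeds $\mathcal Y$ with distortion at most $4/\sqrt m$. Equivalently, a family that requires distortion $D$ cannot guarantee a gain above the fraction $16/D^2$ of the diversity.

### C. Label Sets, Hierarchies and Strings

For discrete outputs, one might enlarge the output space to allow intermediate predictions, and also change the metric by a bounded factor. Theorem 1 determines when this can succeed.

**Corollary 3 (Relaxed Output Spaces).** *A metric space has a bi-Lipschitz embedding into a geodesic space whose squared distance satisfies $\mathrm{AD}(m,M)$ for some $m,M$ if and only if it has one into Hilbert space. An embedding of the first kind with distortion $D$ gives one of the second kind with distortion at most $D\sqrt{M/m}\,4^{M-m}$.*

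*Proof.* Compose with $\Phi$. Conversely, Hilbert space satisfies $\mathrm{AD}(1,1)$. ∎

The Hamming metric on $\{0,1\}^n$ requires Hilbert space distortion $\sqrt n$ [23]. The complete binary tree of depth $n$ requires $\Omega(\sqrt{\log n})$ [11], and edit distance on $\{0,1\}^n$ requires $\Omega(\log n)$ [24]. So for multi-label prediction, hierarchical classification and string recognition under these squared distances, no geodesic relaxation keeps $D$, $M$ and $1/m$ all bounded as $n$ grows.

## V. Conclusion and Future Work

We asked how much more general the ambiguity decomposition becomes when diversity only has to predict the gain within constant factors. For squared geodesic distance with the centroid combiner, every resulting geometry is a bounded distortion of a subset of Hilbert space. The distortion is controlled by the two constants alone, and the feature map is obtained by differentiating the loss of two-expert ensembles. For general losses that separate at infinity, under the continuity conditions of Theorem 2, an approximate decomposition at the centroid is already exact.

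Three questions remain open. We do not know whether a different feature map achieves distortion polynomial in $M/m$. We do not know whether the two-expert inequalities alone imply an embedding, since Lemma 2 uses larger ensembles. Finally, for losses that do not separate at infinity, our results do not cover other combiners or asymmetric losses. In the asymmetric case, Bregman divergences would take the place of squared Hilbert distance.
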